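# Robust Bayes Bounds for Misspecified Topic Models: A Threshold at Four Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ke, Montiel Olea, and Nesbit (2024) give two measures of prior sensitivity for Latent Dirichlet Allocation: a range of posterior means, and a range over the factorizations of the maximum likelihood estimator. We ask whether the two agree under misspecification, as document length grows with the numbers of words and documents fixed. With two or three topics, they agree for almost every population matrix, every continuous functional, and every prior with full support. With $K\ge4$ topics and at least $K^2-2K+4$ words and documents, they disagree on an open set of population matrices that comes arbitrarily close to the model. This holds for a difference of Herfindahl indices and every symmetric Dirichlet prior. With enough words and documents, there is such an open set on which the two priors used by those authors give narrow robust intervals of opposite signs.

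**Keywords.** Text analysis, robust Bayes, misspecification, nonnegative matrix factorization.

## 1. Introduction

In Latent Dirichlet Allocation (LDA), the likelihood depends on the topics $B$ and the document compositions $\Theta$ only through $P=B\Theta$. Ke, Montiel Olea, and Nesbit (2024), henceforth KMN, therefore fix the prior for $P$ and report all posterior means of a functional $\lambda(B,\Theta)$ that are compatible with it. They also propose a cheaper approximation: the range of $\lambda$ over the factorizations of the maximum likelihood estimator of $P$. Their justification of this approximation concerns long documents from a correctly specified model. When it applies, the prior for $P$ does not matter in the limit.

An actual corpus is unlikely to have exactly $K$ topics. In their Online Appendix F.2, KMN point out that results may be sensitive to both the likelihood and the prior for $P$, and they compare two such priors numerically. This paper determines for which $K$ their approximation survives generic misspecification.

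It survives for $K\le3$ (Theorem 1). For every $K\ge4$, with enough words and documents, it fails on an open set (Theorem 2). The failure can be nearly as large as possible. We construct an open set on which the factorization range is close to $[-1/2,1/2]$, one of KMN's priors gives a robust credible interval close to $\{-1/2\}$, and the other gives one close to $\{1/2\}$ (Theorem 3). Yet both posteriors for $P$ converge to the same strictly positive matrix of rank $K$.

The mechanism is as follows. Misspecification pushes some entries of $B$ and $\Theta$ to zero. In a posterior draw these entries have order $1/N$, where $N$ is document length. They have almost no effect on $P$, but their *ratios* restrict its factorizations as much as the ratios of large entries do. These ratios remain random as $N$ grows, and their distribution depends on the prior.

RELATED LITERATURE: KMN's robust Bayes approach follows Giacomini and Kitagawa (2021), whose consistency theory assumes continuity of the identified set. Kitagawa, Montiel Olea, Payne, and Velez (2020) study discrepancies of order $N^{-1/2}$ caused by nondifferentiability. Ours have order one. They also differ from the spurious precision studied by Andrews and Kwon (2024), because our set of best-fitting parameters is large and is consistently estimated by maximum likelihood. Recent large-sample results for topic models and nonnegative factorizations concern correctly specified models (Do et al., 2025; Hayashi, Maeda, and Esaki, 2026; Nguyen and Ho, 2026).

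The closest geometric work is by Mond, Smith, and van Straten (2003), Kubjas, Robeva, and Sturmfels (2015), and Krone and Kubjas (2021). These papers show that likelihood maximizers can lie on the boundary of the model, that positive boundary matrices of rank three have locally rigid factorizations, and that such rigidity can fail from rank four on. Our Lemma 2 adapts the infinitesimal rigidity argument of Krone and Kubjas. These papers do not study the factorizations of posterior draws. Gamma limits for boundary coordinates are due to Bochkina and Green (2014). We derive a version in which the limit is spread over a set of maximizers.

Section 2 presents the model, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

## 2. Statistical Model

There are $V$ words, $D$ documents, and $2\le K\le\min\{V,D\}$ topics. Let $\mathcal S$ be the set of $V\times D$ column stochastic matrices. Let $\Gamma_K$ be the set of column stochastic pairs $(B,\Theta)$ of sizes $V\times K$ and $K\times D$. The model is $\mathcal M=\{B\Theta:(B,\Theta)\in\Gamma_K\}$. Under the *LDA prior* with parameters $\alpha,\eta>0$, all columns are independent and symmetric Dirichlet, with parameter $\eta$ for $B$ and $\alpha$ for $\Theta$.

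The corpus $C$ contains $N$ independent words from each column of a strictly positive $P_0\in\mathcal S$. We do not require $P_0\in\mathcal M$. Let $\widehat P$ be the matrix of sample frequencies. Limits are taken as $N\to\infty$ with $V,D,K$ fixed, and they hold almost surely. The proofs use only that $\widehat P\to P_0$.

The likelihood is proportional to $\exp\{-NL_{\widehat P}(P)\}$, where

$$L_T(P)=\sum_{v,d}\,(P_{vd}-T_{vd}\log P_{vd}).$$

A *pseudo-true matrix* $P^*$ minimizes $L_{P_0}$ on $\mathcal M$, and $\widehat P_{\rm ML}$ minimizes $L_{\widehat P}$ on $\mathcal M$.

Write $F(P)=\{(B,\Theta)\in\Gamma_K:B\Theta=P\}$. For continuous $\lambda$, let $\underline\lambda^*(P)$ and $\overline\lambda^*(P)$ be its minimum and maximum on $F(P)$, and put $I(P)=[\underline\lambda^*(P),\overline\lambda^*(P)]$. KMN's two ranges are

$$I_N^{\rm Bayes}=\Big[\mathbb E[\underline\lambda^*(P)\mid C],\ \mathbb E[\overline\lambda^*(P)\mid C]\Big],\qquad I_N^{\rm ML}=I(\widehat P_{\rm ML}).$$

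By their Theorem 2, the first is the range of posterior means over all priors that induce the given prior for $P$. A robust credible interval runs from a lower posterior quantile of $\underline\lambda^*(P)$ to an upper posterior quantile of $\overline\lambda^*(P)$.

We use two elementary facts. First, compactness makes $F$ upper hemicontinuous, so $\overline\lambda^*$ is upper semicontinuous and $\underline\lambda^*$ is lower semicontinuous. Second, if $B\Theta$ has rank $K$, all its factorizations have the form $(BR,R^{-1}\Theta)$. Throughout, $\|\cdot\|$ is the largest absolute entry and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

## 3. Main Results

### 3.1 *Two or three topics*

THEOREM 1. *Let $K\in\{2,3\}$. For Lebesgue-almost every $P_0\in\mathcal S$, the pseudo-true matrix $P^*$ is unique, and both $I_N^{\rm Bayes}$ and $I_N^{\rm ML}$ converge to $I(P^*)$ for every continuous $\lambda$ and every prior with full support on $\Gamma_K$.*

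### 3.2 *Four or more topics*

For the remaining results, the functional is the difference between the Herfindahl indices of the first two documents:

$$\lambda(B,\Theta)=\sum_k\Theta_{k1}^2-\sum_k\Theta_{k2}^2. \tag{1}$$

Call an open set $\mathcal U\subset\mathcal S\setminus\mathcal M$ of positive matrices *adjacent to the model* if its closure meets $\mathcal M$.

THEOREM 2. *Let $K\ge4$ and $V,D\ge K^2-2K+4$, and let $\lambda$ be as in (1). There is an open set $\mathcal U$ adjacent to the model such that, for every $P_0\in\mathcal U$:*

*(i) $P^*$ is unique, strictly positive, and of rank $K$, and $I_N^{\rm ML}\to I(P^*)$.*

*(ii) Under every LDA prior, the posterior of $P$ concentrates at $P^*$, but*

$$\liminf_N\mathbb E[\underline\lambda^*(P)\mid C]>\underline\lambda^*(P^*),\qquad \limsup_N\mathbb E[\overline\lambda^*(P)\mid C]<\overline\lambda^*(P^*).$$

For four topics, twelve words and twelve documents suffice. In larger corpora the prior can select either end of $I(P^*)$.

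THEOREM 3. *Let $K\ge4$ and $0<\delta<1/2$, and let $\lambda$ be as in (1). Let $\pi_-$ and $\pi_+$ be LDA priors with $\alpha_-/\eta_->\alpha_+/\eta_+$. There are $V,D$ and an open set $\mathcal U$ adjacent to the model such that every $P_0\in\mathcal U$ satisfies Theorem 2(i) and, for all large $N$:*

*(i) The endpoints of $I_N^{\rm ML}$ are within $\delta$ of $-1/2$ and $1/2$.*

*(ii) For each choice of sign,*

$$\pi_\pm\Big(I(P)\subseteq[\pm\tfrac12-\delta,\ \pm\tfrac12+\delta]\ \Big|\ C\Big)\ge1-\delta .$$

Since $|\lambda|\le1$, the whole range of posterior means under $\pi_\pm$ is then within $3\delta$ of $\pm1/2$. Every robust quantile with level in $(\delta,1-\delta)$ is within $\delta$ of that point. KMN's priors (15) and (16) have $(\alpha,\eta)=(1.25,0.025)$ and $(1,1)$, so they can serve as $\pi_-$ and $\pi_+$.

REMARK. Theorem 2 implies that $\underline\lambda^*$ and $\overline\lambda^*$ are discontinuous at $P^*$. Thus Lemma 1 of KMN's Online Appendix does not hold as stated. Its proof preserves the zeros of a factorization under perturbation, but the rank of those zero restrictions can jump. Appendix A shows that, for every $K$, discontinuities are confined to a lower-dimensional subset of $\mathcal M$, so they are exceptional under correct specification. The point of Theorem 2 is that an open set of misspecified populations is projected onto them.

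## 4. Conclusion

KMN's approximation extends to almost every population matrix, in all dimensions, exactly when $K\le3$. For $K\ge4$, a narrow robust interval need not indicate that the data determine even the sign of the functional. Our negative results are existence statements: we do not bound the volume of the open sets, and we make no claim about the FOMC corpus. In our examples, comparing the two ranges reveals the problem, which is a reason to report both.

## Appendix A: Proof of Theorem 1

UNIQUENESS OF $P^*$: The function $T\mapsto\min_{\mathcal M}L_T$ is finite and concave on the positive matrices in $\mathcal S$, so it is differentiable almost everywhere. If $P$ is a minimizer, the entrywise logarithm $-\log P$ is a supergradient. At a point of differentiability, the logarithms of two minimizers therefore differ by a constant in each column. Both are stochastic, so they coincide. (Qi, Comon, and Lim (2016) prove an analogous statement for least squares.) Discarding a null set, assume that $P^*$ is unique and $\operatorname{rank}P_0\ge K$. Finiteness of the loss gives $P^*>0$.

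CONSISTENCY: We use the argument of Berk (1966). Eventually all entries of $\widehat P$ exceed some $c>0$, so $L_{\widehat P}(P)\ge-c\log\min_{v,d}P_{vd}$. Matrices with a sufficiently small entry are thus uniformly suboptimal. On the remaining matrices, $L_{\widehat P}\to L_{P_0}$ uniformly.

Hence every neighborhood $O$ of $P^*$ in $\mathcal M$ contains a neighborhood $O'$ such that, eventually, $\inf_{\mathcal M\setminus O}L_{\widehat P}\ge\sup_{O'}L_{\widehat P}+c'$ with $c'>0$. Then $\widehat P_{\rm ML}\in O$. Since $O'$ has positive prior mass, the posterior mass outside $O$ is $O(e^{-c'N})$. It remains to show that $F$ is Hausdorff continuous at $P^*$ for almost every $P_0$.

RANK OF $P^*$: A nonnegative matrix of rank at most two has nonnegative rank equal to its rank (Cohen and Rothblum, 1993). If $\operatorname{rank}P^*<K\le3$, there is therefore a spare topic. Using it to fit exactly a column in which $P^*$ and $P_0$ differ lowers the loss. Hence $\operatorname{rank}P^*=K$.

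FIRST-ORDER CONDITIONS: Let $G_{vd}=1-(P_0)_{vd}/P^*_{vd}$ and take $(B,\Theta)\in F(P^*)$. Dividing each column of a positive matrix by its sum cannot increase $L_{P_0}$. So $(B,\Theta)$ is also optimal among nonnegative pairs without normalization. Consequently,

$$\mu=G\Theta^\top\ge0,\qquad \nu=B^\top G\ge0,\qquad \mu_{vk}B_{vk}=\nu_{kd}\Theta_{kd}=0 .$$

Put $\Omega=B^\top\mu=\nu\Theta^\top$. Its diagonal is zero. No row of $B$ or column of $\Theta$ vanishes, so $\mu=0$, $\Omega=0$, and $\nu=0$ are equivalent. Also,

$$P^*G^\top=B\mu^\top, \tag{2}$$

so whether they vanish does not depend on the factorization.

Suppose that row $v$ of $B$ has only one positive entry, $B_{vk}$. Since $P^*>0$, row $k$ of $\Theta$ is positive. Then row $k$ of $\nu$ vanishes, and so does row $k$ of $\Omega$. From $\Omega_{kj}\ge B_{vk}\mu_{vj}$ we get $\mu_{v\cdot}=0$. Thus a nonzero row of $\mu$ requires at least two positive entries in the same row of $B$. The same holds for columns of $\nu$ and $\Theta$.

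THE CASE $\Omega\ne0$: The last observation forces $K=3$. Each nonzero row of $\mu$ has a single positive entry, and that row of $B$ is positive in the other two positions. Hence each column of $\Omega$ is either zero or positive off the diagonal. The same is true of each row. Starting from one positive entry, we find that all off-diagonal entries are positive.

Every column of $\mu$ is therefore nonzero. By (2), the nonzero columns of $P^*G^\top$ are positive multiples of columns of $B$, and all three columns occur. This determines $B$ up to order, and $B$ determines $\Theta$. Since $F$ is upper hemicontinuous and invariant under relabeling, it is continuous at $P^*$.

THE CASE $\Omega=0$: Hardt's theorem (Bochnak, Coste, and Roy, 1998, Theorem 9.3.2) partitions $\mathcal M$ into finitely many semialgebraic sets $X_i$ over each of which $(B,\Theta)\mapsto B\Theta$ is a trivial fibration. The fibers are compact, so $F$ is continuous relative to each $X_i$. It is thus continuous on $\mathcal M$ outside $E=\bigcup_i(\overline X_i\setminus X_i)$. By Proposition 2.8.13 of the same book, $\dim E<\dim\mathcal M$. This step holds for every $K$.

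Let $\mathcal R$ be the manifold of rank-$K$ matrices with unit column sums. Since $\mathcal M\subset\overline{\mathcal R}$, we have $\dim E<\dim\mathcal R$. Tangent vectors to $\mathcal R$ at $P^*$ have the form $\dot B\Theta+B\dot\Theta$, and $\mu=\nu=0$ makes $G$ orthogonal to them. Equivalently, $P_0-P^*$ is orthogonal to the tangent space in the inner product with weights $1/P^*_{vd}$.

Given $P^*$, this confines $P_0$ to an affine space of dimension $\dim\mathcal S-\dim\mathcal R$. The matrices $P_0$ for which this case occurs with $P^*\in E$ therefore lie in a semialgebraic set of dimension less than $\dim\mathcal S$. That set is null. $\square$

## Appendix B: Construction of the Example

In this section we build a matrix whose factorizations form a square, together with a direction of misspecification that holds their zeros in place.

THE BASE MATRICES: Divide the $K\ge4$ coordinates into the *groups* $A=\{1,2\},\{3\},\dots,\{K\}$. In group $A$, the *word seeds* are $(4,\pm1)$ and the *document seeds* are $(4,\pm3)$. Each singleton group has the seed $1$ for both words and documents.

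Let $t\ge0$. For every seed and every group $g$ other than its own, form a vector in $\mathbb R^K$ as follows. Place the seed in its own group, zero in $g$, and $t$ in each remaining group, where $t$ means $(t,0)$ in group $A$. We say that the resulting word or document *omits* $g$.

Add two words with $(3,\pm1)$ in $A$ and $t$ elsewhere. Add documents 1 and 2, with $(1,1)$ and $(1,-1)$ in $A$, respectively, and $t$ elsewhere. These four vectors omit nothing. There are now $K^2-2K+2$ words and as many documents.

Let the words be the rows of $W$ and the documents the columns of $H$. Put $m=(1,0,1,\dots,1)$. Rescale the columns of $W$, with one positive factor per group, so that $\mathbf 1^\top W=m$. This is possible because the second column sums to zero. Rescale each column of $H$ so that $mH=\mathbf 1^\top$. For $q=(a,b)$, define

$$Q_q=\operatorname{diag}\left(\begin{bmatrix}1&1\\-a&b\end{bmatrix},\mathbb I_{K-2}\right),\qquad \omega_q=(B_q,\Theta_q)=(WQ_q,\,Q_q^{-1}H),\qquad \bar P=WH .$$

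In group $A$, a word $(x,y)$ becomes $(x-ay,\ x+by)$, and a document $(x,y)$ becomes $(bx-y,\ ax+y)/(a+b)$. Hence $\bar F=\{\omega_q:q\in[1,3]^2\}$ is contained in $F(\bar P)$.

Call an entry $(v,k)$ of a left factor, or $(k,d)$ of a right factor, *structural* if the word or document omits the group of $k$. Structural entries vanish on $\bar F$. For $t>0$, all other entries are positive on $\bar F$, except for four that are positive multiples of

$$a-1,\qquad b-1,\qquad 3-a,\qquad 3-b. \tag{3}$$

There are at least three groups, so any word and document share a group that neither omits. Thus $\bar P>0$ when $t>0$.

With $w=1/(1+(K-2)t)$, direct calculation gives

$$\lambda(\omega_q)=w^2\,\frac{4(a-b)}{(a+b)^2}. \tag{4}$$

For $a\ge b\ge1$ we have $(a+b)^2\ge8b(a-b)\ge8(a-b)$. So (4) ranges over $[-w^2/2,w^2/2]$, with minimum at $(1,3)$ and maximum at $(3,1)$.

LEMMA 1. *There is $t_0>0$ such that, for $0\le t\le t_0$, the matrices $W$ and $H$ have rank $K$ and there is a matrix $G$ with the following properties. For $q\in[1,3]^2$, the matrices $\mu(q)=G\Theta_q^\top$ and $\nu(q)=B_q^\top G$ are positive on structural entries and zero elsewhere. Their entries in singleton groups do not depend on $q$. For words and documents omitting $A$,*

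$$\mu_{v,A}(q)=c_v\,\frac{(2b-1,\ 2a+1)}{a+b},\qquad \nu_{A,d}(q)=c_d\,(6+a,\ 6-b)^\top, \tag{5}$$

*where $c_v,c_d>0$ are constants.*

PROOF. At $t=0$, the words omitting a group form a basis for the coordinates outside that group. So do the documents. Both properties persist for small $t$, and they imply rank $K$.

Define a $K\times K$ matrix $\Omega$ with zero diagonal blocks by $\Omega_{A,j}=(6,-1)^\top$, $\Omega_{j,A}=(2,1)$, and $\Omega_{ij}=1$, for distinct $i,j\ge3$. Note that

$$(6,-1)=\tfrac14(4,1)+\tfrac54(4,-1),\qquad (2,1)=\tfrac5{12}(4,3)+\tfrac1{12}(4,-3).$$

At $t=0$, and hence for small $t$, the following basis expansions have strictly positive coefficients:

- column $j\ge3$ of $\Omega$, in the words omitting $j$;
- row $j\ge3$ of $\Omega$, in the documents omitting $j$;
- the vector $(0,0,1,\dots,1)$, in the words omitting $A$ and in the documents omitting $A$.

Call the coefficients in the last item $c_v$ and $c_d$. These expansions give matrices $M$ and $\Lambda$, supported on structural entries, with

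$$W^\top M=\Omega=\Lambda H^\top,\qquad M_{v,A}=c_v(2,1),\qquad \Lambda_{A,d}=c_d(6,-1)^\top .$$

Writing $+$ for the pseudoinverse, set

$$G=M(H^+)^\top+(W^+)^\top\Lambda-(W^+)^\top\Omega(H^+)^\top .$$

Then $GH^\top=M$ and $W^\top G=\Lambda$. Hence $\mu(q)=MQ_q^{-\top}$ and $\nu(q)=Q_q^\top\Lambda$, which have the stated form. $\square$

For a $K\times K$ matrix $R$, let $R^d$ be its block diagonal part with respect to the groups, and let $R^o=R-R^d$. Multiplication by a block diagonal matrix does not mix structural entries with other entries.

LEMMA 2. *There are $r_0,c_1>0$ with the following property for all $t\in[0,t_0]$. Suppose that the real pairs $(B,\Theta)$ and $(B',\Theta')=(BR,R^{-1}\Theta)$ are within $r\le r_0$ of $\omega_q$ and $\omega_{q'}$, respectively, where $q,q'\in[1,3]^2$.*

*(i) $R$ and $R^{-1}$ are within $c_1r$ of $Q_q^{-1}Q_{q'}$ and its inverse.*

*(ii) If the structural entries of $(B,\Theta)$ lie in $[-h,h]$ and those of $(B',\Theta')$ are at least $-h$, then $\|R^o\|,\|(R^{-1})^o\|\le c_1h$.*

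*Moreover, for sufficiently small $t$, $F(\bar P)$ consists of $\bar F$ and its relabelings.*

PROOF. Part (i) holds because $B$ has a uniformly bounded left inverse and $B(R-Q_q^{-1}Q_{q'})=O(r)$.

For (ii), let $X^d=0$ and suppose that all structural entries of $(B_qX,-X\Theta_q)$ are nonnegative. We have

$$\langle\mu(q),B_qX\rangle+\langle\nu(q),-X\Theta_q\rangle=0,$$

so by Lemma 1 they all vanish. The basis property of the words then gives $X=0$. By compactness in $(t,q,X/\|X\|)$, there is $c>0$ such that, whenever $X^d=0$ and $(\tilde B,\tilde\Theta)$ is close enough to $\bar F$,

$$\text{some structural entry of }(\tilde BX,-X\tilde\Theta)\text{ is at most }-c\|X\|. \tag{6}$$

Write $R=R^d(\mathbb I+X)$. Then $X^d=0$, and $\|X\|=O(r)$ by (i). The pair $(\tilde B,\tilde\Theta)=(BR^d,(R^d)^{-1}\Theta)$ is within $O(r)$ of $\omega_{q'}$, and its structural entries are $O(h)$. Also,

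$$B'=\tilde B+\tilde BX,\qquad \Theta'=\tilde\Theta-X\tilde\Theta+O(\|X\|^2).$$

By (6), $c\|X\|\le O(h)+O(\|X\|^2)$. For small $r_0$ this gives $\|X\|=O(h)$, and (ii) follows.

For the last assertion, first consider a factorization $(WQ,Q^{-1}H)$ with $Q$ block diagonal. Normalization gives $mQ=\mathbf 1^\top$. After possibly exchanging topics 1 and 2, we have $Q=Q_q$ with $a+b>0$. The entries in (3) force $q\in[1,3]^2$.

At $t=0$, the matrix $\bar P$ is block diagonal after reordering, with blocks of ranks $2,1,\dots,1$. Each nonnegative rank-one term of a factorization is supported in one block. Counting ranks shows that $Q$ is block diagonal up to relabeling. By compactness, for small $t$ every factorization is, after relabeling, within $r_0$ of some $\omega_q$. Part (ii), with first pair $\omega_q$ and $h=0$, shows that its $Q$ is again block diagonal. $\square$

From now on, $t>0$ is small enough for both lemmas.

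COPIES: We enlarge the example in two ways. A word omitting $A$ may be split into $n'$ copies. Its row of $W$ is then divided by $n'$, and its row of $G$ is repeated. A document omitting $A$ may be replaced by $n$ copies. Its column of $H$ is then repeated, and its column of $G$ is divided by $n$.

We keep the same notation for the enlarged matrices. The feasible matrices $Q$ are unchanged, so the description of $F(\bar P)$ still holds. Lemma 1 also holds, with $c_d$ replaced by $c_d/n$. To apply Lemma 2, we select one copy of each base word and document, and *restore* split rows by multiplying them by $n'$. The constants in that lemma thus do not depend on the numbers of copies.

## Appendix C: The Posterior Under Misspecification

In this section the numbers of copies are fixed. Define

$$(P_\varepsilon)_{vd}=\bar P_{vd}(1-\varepsilon G_{vd}).$$

Since $\sum_v\bar P_{vd}G_{vd}=\sum_k(\Theta_q)_{kd}\,\nu_{kd}(q)=0$, this is a positive matrix in $\mathcal S$ for small $\varepsilon$. The gradient of $L_{P_\varepsilon}$ at $\bar P$ is $\varepsilon G$.

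LEMMA 3. *For all sufficiently small $\varepsilon>0$, $\bar P$ is the unique minimizer of $L_{P_\varepsilon}$ on $\mathcal M$. In particular, $P_\varepsilon\notin\mathcal M$.*

PROOF. We claim that there is a constant $c$ such that

$$\langle G,P-\bar P\rangle\ge-c\|P-\bar P\|^2\quad\text{for all }P\in\mathcal M. \tag{7}$$

It is enough to consider small $h=\|P-\bar P\|$. After relabeling, a factorization $(B,\Theta)$ of $P$ is close to some $\omega_q$. Put $R=B_q^+B$, which is close to the identity. Then

$$R\Theta=\Theta_q+O(h),\qquad (B-B_qR)\Theta=(\mathbb I-B_qB_q^+)(P-\bar P).$$

Since $\Theta$ has a bounded right inverse, $(B,\Theta)=(B_qR,R^{-1}\Theta_q)+O(h)$. Lemma 2(ii), with first pair $\omega_q$, gives $R^o=O(h)$. So $(B,\Theta)$ is within $O(h)$ of $(\tilde B,\tilde\Theta)=(B_qR^d,(R^d)^{-1}\Theta_q)$, whose product is $\bar P$. Therefore

$$\langle G,P-\bar P\rangle=\langle G\tilde\Theta^\top,B-\tilde B\rangle+\langle\tilde B^\top G,\Theta-\tilde\Theta\rangle+O(h^2).$$

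Because $R^d$ is block diagonal and close to the identity, $G\tilde\Theta^\top$ and $\tilde B^\top G$ are positive on structural entries and zero elsewhere. On those entries, $\tilde B$ and $\tilde\Theta$ vanish. Both inner products are thus nonnegative, which proves (7).

Entries of $P$ are at most one, so Taylor's theorem and (7) give

$$L_{P_\varepsilon}(P)-L_{P_\varepsilon}(\bar P)\ge\Big(\tfrac12\min_{v,d}(P_\varepsilon)_{vd}-c\varepsilon\Big)\|P-\bar P\|^2 .$$

The coefficient is positive for small $\varepsilon$. Finally, $P_\varepsilon\ne\bar P$, and $P_\varepsilon$ minimizes $L_{P_\varepsilon}$ on $\mathcal S$. $\square$

COORDINATES: For $(B,\Theta)\in\Gamma_K$ near $\bar F$, let $z=(z_i)$ list its structural entries. Set these entries to zero and renormalize the columns to obtain $(B^\circ,\Theta^\circ)$.

Let $r_d=\Theta^\circ_{2d}/(\Theta^\circ_{1d}+\Theta^\circ_{2d})$ for $d=1,2$. The equations $r_1=(a+1)/(a+b)$ and $r_2=(a-1)/(a+b)$ determine $q$ smoothly. Put $\xi=(B^\circ Q_q^{-1},Q_q\Theta^\circ)$. It lies in the affine space of pairs $(W',H')$ with zero structural entries and

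$$\mathbf 1^\top W'=m,\qquad mH'=\mathbf 1^\top,\qquad H'_{21}=H'_{11},\qquad H'_{22}=-H'_{12}. \tag{8}$$

These operations have a smooth inverse, so $(q,\xi,z)$ are coordinates near $\bar F$. On $\bar F$ we have $z=0$ and $\xi=\bar\xi:=(W,H)$. When $z=0$, the product $B\Theta$ equals $p(\xi):=W'H'$ and does not depend on $q$. By (3), the constraints are $z\ge0$ and

$$q\in\mathcal Q(\xi)=[1,a_+(\xi)]\times[1,b_+(\xi)],$$

where $a_+$ and $b_+$ are smooth and equal $3$ at $\bar\xi$.

The derivative of $p$ at $\bar\xi$ is injective. Indeed, $\dot WH+W\dot H=0$ implies $(\dot W,\dot H)=(WX,-XH)$ for some $X$. The structural zeros and the basis property give $X^o=0$. The first condition in (8) gives $mX=0$, so only $X_{21}$ and $X_{22}$ can be nonzero. The last two give $X_{21}\pm X_{22}=0$.

THE PRIOR: Let $s_i=\eta$ if $z_i$ is an entry of $B$, and $s_i=\alpha$ otherwise. Under a Dirichlet distribution, a subset of coordinates is independent of the renormalized remainder, which is again Dirichlet. Near $\bar F$, the prior density is therefore

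$$f(q,\xi)\,\psi(z)\prod_i z_i^{s_i-1},$$

where $\psi$ is continuous and positive. The function $f$ vanishes for $q\notin\mathcal Q(\xi)$. On that rectangle it is a continuous positive function times

$$[(a-1)(b-1)]^{\alpha-1}\,[(a_+(\xi)-a)(b_+(\xi)-b)]^{\eta-1}.$$

Rescaling the rectangle shows that $\int f(q,\xi)\,dq$ is finite and continuous in $\xi$. By Scheffé's lemma, $\xi\mapsto f(\cdot,\xi)$ is continuous in $L^1$.

The $K!$ relabelings of $\bar F$ are disjoint, and the posterior is invariant under relabeling. We relabel draws near any of them so that they lie near $\bar F$.

LEMMA 4. *For every sufficiently small $\varepsilon>0$, there is an open neighborhood $U_\varepsilon\subset\mathcal S\setminus\mathcal M$ of $P_\varepsilon$ such that the following hold for $P_0\in U_\varepsilon$.*

*(i) $P^*=p(\xi^*)$ is unique, positive, and of rank $K$. Here $\xi^*$ is continuous in $P_0$ and equals $\bar\xi$ at $P_\varepsilon$. Up to relabeling, $F(P^*)=\{(q,\xi^*,0):q\in\mathcal Q(\xi^*)\}$. Moreover, $I_N^{\rm ML}\to I(P^*)$.*

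*(ii) Under any LDA prior, the posterior of $\xi$ concentrates at $\xi^*$, and the posterior of $(q,\zeta)=(q,Nz)$ converges in total variation to the law with density proportional to*

$$f(q,\xi^*)\prod_i\zeta_i^{s_i-1}e^{-\gamma_i(q)\zeta_i},\qquad \zeta>0. \tag{9}$$

*The rates $\gamma_i(q)$ are positive. At $P_0=P_\varepsilon$ they are the structural entries of $\varepsilon\mu(q)$ and $\varepsilon\nu(q)$. The law (9) is continuous in $P_0$ in total variation.*

PROOF. Write $L_T(q,\xi,z)$ for the loss in coordinates, and put $g_T(\xi)=L_T(p(\xi))$. At $T=P_\varepsilon$, the gradient with respect to $(B,\Theta)$ at $\omega_q$ is $(\varepsilon\mu(q),\varepsilon\nu(q))$. It vanishes on nonstructural entries. Hence $\bar\xi$ is critical for $g_{P_\varepsilon}$, and the derivatives in $z$ are the positive structural entries of this gradient. The Hessian of $g_{P_\varepsilon}$ at $\bar\xi$ is positive definite at $\varepsilon=0$, because $p$ has injective derivative. It remains so for small $\varepsilon$.

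Fix such an $\varepsilon$. Choose a small $\rho>0$ and let

$$\mathcal N=\{(q,\xi,z):\ \|\xi-\bar\xi\|\le\rho,\ q\in\mathcal Q(\xi),\ 0\le z_i\le\rho\}.$$

For $T$ in a small enough neighborhood $U_\varepsilon$ of $P_\varepsilon$, the derivatives in $z$ are bounded below by a positive constant on $\mathcal N$. Also, $g_T$ is uniformly strongly convex there, with an interior minimizer $\xi(T)$ that is continuous in $T$. Thus, for some $c>0$,

$$L_T(q,\xi,z)-g_T(\xi(T))\ge c\Big(\|\xi-\xi(T)\|^2+\sum_iz_i\Big)\quad\text{on }\mathcal N. \tag{10}$$

By Lemmas 2 and 3 and compactness, we can shrink $U_\varepsilon$ so that, outside the relabelings of $\mathcal N$, the loss exceeds $g_T(\xi(T))$ by a positive constant. Matrices with very small entries are handled as in Appendix A.

Up to relabeling, the minimizers are therefore exactly the points $(q,\xi(T),0)$ with $q\in\mathcal Q(\xi(T))$. Taking $T=P_0$ and $T=\widehat P$ proves (i).

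For (ii), the posterior mass outside the relabelings of $\mathcal N$ is exponentially small. Set $u=\sqrt N(\xi-\xi(\widehat P))$ and $\zeta=Nz$. For fixed $(u,\zeta)$, uniformly in $q$,

$$N\big[L_{\widehat P}(q,\xi,z)-g_{\widehat P}(\xi(\widehat P))\big]\to\tfrac12u^\top\nabla^2g_{P_0}(\xi^*)u+\sum_i\gamma_i(q)\zeta_i,$$

where $\gamma_i(q)=\partial_{z_i}L_{P_0}(q,\xi^*,0)$. After removing constant factors, the posterior density of $(q,u,\zeta)$ thus converges in $L^1(dq)$ for each $(u,\zeta)$. By (10), its $L^1(dq)$ norm is bounded by a constant times the integrable function

$$e^{-c\|u\|^2}\prod_i\zeta_i^{s_i-1}e^{-c\zeta_i}.$$

Dominated convergence gives joint convergence in $L^1$. The Gaussian factor does not depend on $q$, so integrating out $u$ yields (9). The same domination proves continuity in $P_0$. $\square$

## Appendix D: Proofs of Theorems 2 and 3

### D.1 *Small entries restrict the factorizations*

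Let $e_1,e_2$ be the unit vectors of $\mathbb R^2$. Call $(B,\Theta)$ *$\kappa$-pinned at scale $\sigma>0$* if, after split rows are restored:

(a) every base word and base document has a copy whose structural entries are at most $\kappa\sigma$;

(b) for each $k=1,2$, some word omitting $A$ has $\|B_{v,A}/\sigma-e_k^\top\|\le\kappa$, and some document omitting $A$ has $\|\Theta_{A,d}/\sigma-e_k\|\le\kappa$.

An uncopied word or document counts as its own copy.

LEMMA 5. *There is a constant $c_2$, independent of the numbers of copies, with the following property. For each $0<\kappa\le r_0$, there is an open neighborhood $\mathcal N_\kappa$ of $\bar F$ in $\Gamma_K$ such that $I(B\Theta)$ has length at most $c_2\kappa$ whenever $(B,\Theta)\in\mathcal N_\kappa$ is $\kappa$-pinned at some scale.*

PROOF. By upper hemicontinuity, we can choose $\mathcal N_\kappa$ so that the following holds after relabeling and restoring rows. The pair $(B,\Theta)$ is within $\kappa$ of some $\omega_q\in\bar F$, and any other factorization $(BR,R^{-1}\Theta)$ is within $\kappa$ of some $\omega_{q'}\in\bar F$.

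Apply Lemma 2(ii) to the copies in (a). It gives $\|R^o\|,\|(R^{-1})^o\|\le c_1\kappa\sigma$. The words and documents in (b) then satisfy

$$0\le\frac{(BR)_{v,A}}{\sigma}=e_k^\top R_{AA}+O(\kappa),\qquad 0\le\frac{(R^{-1}\Theta)_{A,d}}{\sigma}=(R^{-1})_{AA}e_k+O(\kappa).$$

By Lemma 2(i), all entries of $Q_q^{-1}Q_{q'}$ and its inverse are at least $-O(\kappa)$. Their off-diagonal entries in group $A$ are

$$\frac{a-a'}{a+b},\qquad\frac{b-b'}{a+b},\qquad\frac{a'-a}{a'+b'},\qquad\frac{b'-b}{a'+b'}.$$

Hence $\|q-q'\|=O(\kappa)$, and the two values of $\lambda$ differ by $O(\kappa)$. All implied constants depend only on the base matrices. $\square$

### D.2 *Proof of Theorem 2*

Split one word omitting $A$ and copy one document omitting $A$ to reach the dimensions $V$ and $D$. Each has at least three copies, since $V,D\ge K^2-2K+4$. Choose $t$ with $w^2/2>1/3$ and $\kappa\le r_0$ with $c_2\kappa<1/10$.

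For each small $\varepsilon$, use (4) and Lemma 4(i) to shrink $U_\varepsilon$ so that every $P_0\in U_\varepsilon$ satisfies the following:

- $I(P^*)\supset[-1/3,1/3]$;
- $(q,\xi^*,0)\in\mathcal N_\kappa$ for all $q\in\mathcal Q(\xi^*)$;
- $|\lambda(q,\xi^*,0)|<1/20$ for all $q$ in a fixed neighborhood $O$ of $(2,2)$.

Let $\mathcal U=\bigcup_\varepsilon U_\varepsilon$. It is open, it does not depend on the prior, and its closure contains $\bar P$. Lemma 4 gives part (i) and posterior concentration.

Being $\kappa$-pinned at scale $1/N$ is a condition on $\zeta$ alone. It holds on a nonempty open set, because one of three copies can satisfy (a) while the other two satisfy (b). By (9), the event that the draw is pinned and $q\in O$ has a limiting posterior probability $p_0>0$.

On this event, apart from a set of vanishing posterior probability, Lemma 5 gives $I(P)\subset[-1/5,1/5]$. Using upper semicontinuity on the complement,

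$$\limsup_N\mathbb E[\overline\lambda^*(P)\mid C]\le\frac{p_0}{5}+(1-p_0)\overline\lambda^*(P^*)<\overline\lambda^*(P^*).$$

The argument for the lower endpoint is symmetric. $\square$

### D.3 *Proof of Theorem 3*

Choose a rational $\tau$ with $\alpha_+/\eta_+<\tau<\alpha_-/\eta_-$. Choose $t$ with $(1-w^2)/2<\delta/4$ and $\kappa\le r_0$ with $c_2\kappa<\delta/4$. Copy each of the $K-2$ base documents omitting $A$ exactly $n$ times. Split each of the $K-2$ base words omitting $A$ into $\tau n$ copies, where $\tau n$ is an integer. We first study the limit law (9) at $P_0=P_\varepsilon$ for large $n$.

THE PRIOR SELECTS A CORNER: Integrate out $\zeta$ in (9) and use (5). The density of $q$ on $[1,3]^2$ is proportional to

$$f_0(q)\,\big[\phi_1(q)^{\alpha}\phi_2(q)^{\tau\eta}\big]^{-(K-2)n}, \tag{11}$$

where $f_0\propto f(\cdot,\bar\xi)$ and

$$\phi_1(q)=(6+a)(6-b),\qquad\phi_2(q)=\frac{(2a+1)(2b-1)}{(a+b)^2}.$$

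The function $f_0$ is integrable and is positive in the open square. It can be taken independent of $n$ and $\varepsilon$. Indeed, $q$ enters the density of $(B^\circ,\Theta^\circ)$ and the change of variables only through the group-$A$ entries of words and documents that do not omit $A$. Those have not been copied or changed.

The unique minimizer of $\phi_1$ is $(1,3)$. Next, $\phi_2=4x(1-x)$ with $x=(2b-1)/(2a+2b)$. This ratio decreases in $a$, increases in $b$, and ranges over $[1/8,5/8]$. So the unique minimizer of $\phi_2$ is $(3,1)$.

Both corners minimize the product $\phi_1\phi_2$, with value $315/16$. To see this, consider

$$16(6+a)(2a+1)(6-b)(2b-1)-315(a+b)^2 .$$

This polynomial is concave in $b$. It equals $5(3-a)(31a+11)$ at $b=1$ and $15(a-1)(11a+93)$ at $b=3$. It is therefore nonnegative on the square, and it vanishes at the two corners.

If $\alpha>\tau\eta$, the bracket in (11) equals $(\phi_1\phi_2)^{\tau\eta}\phi_1^{\alpha-\tau\eta}$, whose unique minimizer is $(1,3)$. If $\alpha<\tau\eta$, it equals $(\phi_1\phi_2)^{\alpha}\phi_2^{\tau\eta-\alpha}$, whose unique minimizer is $(3,1)$. As $n\to\infty$, (11) thus concentrates at $(1,3)$ under $\pi_-$ and at $(3,1)$ under $\pi_+$. By (4), $\lambda(\omega_q)$ converges in probability to $\pm w^2/2$ under $\pi_\pm$.

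THE DRAWS ARE PINNED: Take $\sigma=n/(N\varepsilon)$, so that being pinned is again a condition on $\zeta$. Under (9), the $\zeta_i$ are independent Gamma variables given $q$. Restore split rows and divide structural entries by $\sigma$. With $\mu,\nu$ denoting the base multipliers of Lemma 1, the resulting entries have the following laws:

- in a copied document, Gamma with shape $\alpha$ and rate $\nu_{kd}(q)$;
- in a split word, Gamma with shape $\eta$ and rate $\mu_{vk}(q)/\tau$;
- in any other word or document, Gamma with fixed shape and rate proportional to $n$.

None of these laws depends on $\varepsilon$. The entries of the third kind are fixed in number and tend to zero in probability. The first two laws do not depend on $n$, and their rates lie in a compact subset of $(0,\infty)$. Each copy therefore falls within $\kappa$ of any specified one of $0,e_1,e_2$ with probability bounded away from zero, uniformly in $q$. By independence, (a) and (b) hold with probability tending to one as $n\to\infty$.

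CONCLUSION: Fix $n$ so large that, under each prior and for all small $\varepsilon$, the law (9) at $P_\varepsilon$ gives probability greater than $1-\delta$ to the event

$$\big\{\text{$\kappa$-pinned at scale }n/(N\varepsilon),\quad |\lambda(\omega_q)\mp\tfrac12|<\delta/2\big\}.$$

For given $\varepsilon$, this is a fixed set of values of $(q,\zeta)$. By Lemma 4(ii), we can shrink $U_\varepsilon$ so that its probability exceeds $1-\delta$ for every $P_0\in U_\varepsilon$.

Shrink $U_\varepsilon$ further so that the endpoints of $I(P^*)$ are within $\delta/2$ of $\pm1/2$ and so that, for all $q\in\mathcal Q(\xi^*)$,

$$(q,\xi^*,0)\in\mathcal N_\kappa,\qquad|\lambda(q,\xi^*,0)-\lambda(\omega_q)|<\delta/8 .$$

Let $\mathcal U=\bigcup_\varepsilon U_\varepsilon$, which is adjacent to the model. Lemma 4(i) gives Theorem 2(i) and part (i). By Lemmas 4(ii) and 5, for all large $N$ the posterior probability is at least $1-\delta$ that $\lambda(B,\Theta)$ is within $3\delta/4$ of $\pm1/2$ and that $I(B\Theta)$ has length less than $\delta/4$. Since $\lambda(B,\Theta)\in I(B\Theta)$, part (ii) follows. $\square$
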